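# Bounded Φ-Regret: The Optimal Speed of Convergence to Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Greenwald, Jafari and Marks proved that when each player of a finite game uses a no-$\Phi_i$-regret algorithm, the empirical distribution of play approaches the set of $\vec\Phi$-equilibria. We determine how fast this can happen in their model, where a player knows only its own reward function and observes only the pure actions played.

We construct no-$\Phi$-regret algorithms whose realized regret in self-play is bounded by a polynomial in the numbers of players and actions. The bound holds for all real rewards in $[0,1]$, all action transformations, and all intervals of time. The resulting rate of convergence, $1/t$, is optimal. Earlier horizon-independent bounds for general games require exact expected rewards as feedback, or grow with the bit length of the rewards.

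We also find the optimal rate for the tighter solution concept that motivated their work. No-$\Phi$-regret play can converge to a single Nash equilibrium at rate $(\log\log t)/t$. In three-player games, no uncoupled algorithms can guarantee a better rate, even to the convex hull of the Nash equilibria.

**Keywords** no-regret learning algorithms, uncoupled dynamics, rates of convergence

## 1. Introduction

We study $n$ players who repeat a finite game forever, each with at most $m$ actions. A player's regret for a transformation $\phi$ is the extra reward it would have earned by applying $\phi$ to each action it took. The main theorem of Greenwald, Jafari and Marks [12, Theorem 12] concerns players whose algorithms make the average regret vanish for each $\phi$ in a finite set $\Phi_i$. It states that their empirical distribution of play converges almost surely to the set of $\vec\Phi$-equilibria.

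That theorem gives no rate. Since a no-regret algorithm may be arbitrarily slow, the question is how fast the best algorithms in the class are. Classical algorithms give the rate $t^{-1/2}$. Recent ones have bounded external regret in self-play [1, 15, 27, 31], but they observe exact expected rewards, and their bounds concern mixed strategies. The theorem of [12] concerns the actions actually played, and sampling those actions brings back an error of order $t^{-1/2}$.

Our main result, Theorem 10, attains the rate $1/t$ for the actions actually played. In self-play, each player's regret is $O(n^5m^6\log^2m)$, for every transformation and on every interval of time. Each algorithm remains no-$\Phi$-regret against arbitrary opponents.

Our players communicate through their actions, and the difficulty is that communication causes regret. An equilibrium can depend on infinitely many digits of the rewards, so the players may have to talk forever on a finite budget. We show that this is possible. A player who is nearly indifferent between two actions can send a bit by choosing the order in which it plays them, which leaves all cumulative regrets unchanged. A player who is far from indifferent has no need to send more digits. A sharpening of the fixed-point argument of [12] combines these two observations into one inequality.

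The authors of [12] had hoped to reach a tighter solution concept, such as the convex hull of the Nash equilibria. Our second result, Theorem 12, shows that the optimal rate for this target is $(\log\log t)/t$, and that a single Nash equilibrium can be reached at the same rate.

Section 2 describes the model and proves the key inequality. Section 3 constructs a protocol with bounded regret, and Section 4 makes the bound polynomial. We prove the convergence theorem in Section 5 and treat Nash equilibria in Section 6. Section 7 discusses earlier work.

## 2. Φ-Regret and Uncoupled Learning

This section defines regret, reduces our task to the design of a deterministic protocol, and introduces the moves from which the protocol is built.

### 2.1 Regret and Equilibrium

A game has $n\ge2$ players. Player $i$ has an action set $A_i$ with $2\le|A_i|\le m$ and a reward function $r_i:A\to[0,1]$, where $A=\prod_iA_i$. Put $M=|A|$. In round $t$, a profile $a_t\in A$ is played and observed by everyone. A learning algorithm maps histories of profiles to mixed strategies. The algorithms are *uncoupled* if that of player $i$ depends only on $i$, the action sets, and $r_i$.

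For a transformation $\phi:A_i\to\Delta(A_i)$ and a finite interval $I$ of rounds, the regret is
$$R_i^\phi(I)=\sum_{t\in I}\big[r_i(\phi(a_{i,t}),a_{-i,t})-r_i(a_t)\big].$$
Let $z_I$ be the empirical distribution of play during $I$, and let $z_t=z_{[1,t]}$. A distribution on $A$ is a *$\vec\Phi$-equilibrium* if no player $i$ gains in expectation by applying some $\phi\in\Phi_i$. Under $z_I$, that gain is $R_i^\phi(I)/|I|$. We measure distances between distributions in the $\ell_1$ norm.

**Definition 1 (No-Φ-Regret Learning)** *An algorithm for player $i$ is no-$\Phi$-regret if for every $\epsilon>0$ there is a $t_0$ with the following property. Against any sequence of opposing actions, with probability greater than $1-\epsilon$, we have $R_i^\phi([1,t])\le\epsilon t$ for all $t\ge t_0$ and all $\phi\in\Phi$.*

For finite $\Phi$ this is equivalent to Definition 3 of [12].

A *constraint* of player $i$ is a triple $c=(i,\alpha,\beta)$ with $\alpha\ne\beta$ in $A_i$. Let $C_i$ be the set of these, and let $D=\sum_i|C_i|$, so that $2n\le D\le nm^2$. Define
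$$h_c(a)=\mathbf 1_{a_i=\alpha},\qquad \rho_c(a)=h_c(a)\big[r_i(\beta,a_{-i})-r_i(a)\big].$$
Then
$$R_i^\phi(I)=\sum_{\alpha\ne\beta}\phi(\alpha)(\beta)\sum_{t\in I}\rho_{(i,\alpha,\beta)}(a_t)\le m\max\Big\{0,\ \max_c\sum_{t\in I}\rho_c(a_t)\Big\}.\tag{1}$$
The correlated equilibria are the distributions under which every $\rho_c$ has nonpositive mean. They are $\vec\Phi$-equilibria for every $\vec\Phi$.

### 2.2 Protocols

A *protocol* is a profile of deterministic uncoupled algorithms. We describe only the histories that can arise when everyone follows the protocol. On other histories a player takes a fixed action.

An object is *public* if it is determined by the history and the action sets. Whenever a choice must be made from public data, all players make it by the same fixed rule.

The *cost* of a stretch of play is the supremum of $R_i^\phi(I)$ over all players, all transformations, and all intervals inside the stretch. Cost is subadditive under concatenation. In *direct speech*, each player sends one bit per round using its first two actions. Direct speech costs at most the number of rounds it takes.

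The *$k$-digit table* of player $i$ lists the first $k$ binary digits of each value of $r_i$, where $1=0.11\ldots$. It underestimates each reward by an amount in $[0,2^{-k}]$.

**Lemma 2** *Let $g\ge0$ be nondecreasing with $g(t)=o(t)$. Suppose that in every game with the given action sets, a protocol ensures $R_i^\phi([1,t])\le g(t)$ for all $i,\phi,t$. Then there are uncoupled algorithms with the same self-play, each of which is no-$\Phi$-regret for every $\Phi$.*

**Proof** Player $i$ follows the protocol until $\max_\phi R_i^\phi([1,t])>g(t)$. It then starts a fresh algorithm with no regret for the finite set of maps $A_i\to A_i$. Such an algorithm exists by [12, Theorem 4], and by convexity it has no regret for all transformations. The switch never occurs in self-play.

Against a fixed opposing sequence, the switching time is deterministic. Let $t_0$ be the fresh algorithm's threshold for $\epsilon/2$. With probability greater than $1-\epsilon$, every regret at every time $t$ is at most $g(t)+1+t_0+\epsilon t/2$. This is at most $\epsilon t$ beyond a time that does not depend on the sequence. ∎

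**Lemma 3** *Let $\pi$ be a distribution supported on at most $K$ points. There is a sequence of these points whose vector of counts $N_L$ after $L$ terms satisfies $\|N_L-L\pi\|_1\le2K$ for every $L$.*

**Proof** As term $L$, take a point $e$ with $L\pi(e)>N_{L-1}(e)$. One exists because these differences sum to one. By induction, every coordinate of $N_L-L\pi$ is less than one. The coordinates sum to zero, which gives the bound. ∎

We call this sequence the *schedule* of $\pi$.

### 2.3 Moves

**Definition 4 (Move)** *A move is an unordered pair $e=\{a,a'\}$ of profiles, possibly equal, that differ in at most one coordinate. Set $\chi_i(e)=1$ if they differ in coordinate $i$, and $\chi_i(e)=0$ otherwise.*

To execute a move is to play its two profiles in consecutive rounds. If $\chi_i(e)=1$, the other players act identically in both rounds. Player $i$ can therefore choose the order and send one bit. A player with nothing to send uses a fixed default order.

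Let $E$ be the set of moves, so $|E|\le M^2$. Put $\rho_c(e)=\rho_c(a)+\rho_c(a')$ and $h_c(e)=h_c(a)+h_c(a')$. Thus $|\rho_c(e)|\le h_c(e)\le2$. We extend all functions on $E$ linearly to measures on $E$.

Suppose that $\pi\in\Delta(E)$ is supported on at most $K$ moves and that $\rho_c(\pi)\le\epsilon$ for all $c$, where $\epsilon\ge0$. The counts of any $L'$ consecutive terms of its schedule are within $4K$ of $L'\pi$. An interval of rounds consists of whole moves and at most two further rounds. By (1), executing the first $L$ moves costs at most
$$m(L\epsilon+8K)+2.\tag{2}$$

A profile $x$ of mixed strategies defines a distribution $\pi_x$ on moves. Draw $a$ from the product distribution $x$, choose a player $j$ uniformly, and obtain $a'$ by redrawing coordinate $j$ from $x_j$. Both $a$ and $a'$ have law $x$.

**Lemma 5** *Fix a player $i$ and weights $w_c\ge0$, $c\in C_i$, with sum $W$. Let $x_i$ be a stationary distribution of the chain that jumps from $\alpha$ to $\beta$ at rate $w_{(i,\alpha,\beta)}$. For every $x_{-i}$ and every reward function of player $i$,*
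$$\sum_{c\in C_i}w_c\rho_c(\pi_x)=0,\qquad\sum_{c\in C_i}w_ch_c(\pi_x)\le4nW\chi_i(\pi_x).$$

**Proof** Let $f(\alpha,\beta)=x_i(\alpha)w_{(i,\alpha,\beta)}$. Stationarity says that the flow $f$ into each action equals the flow out of it. The first sum is
$$2\sum_{\alpha\ne\beta}f(\alpha,\beta)\big[r_i(\beta,x_{-i})-r_i(\alpha,x_{-i})\big]=0.$$

The second sum is twice the total flow. Let $\alpha^*$ be a most likely action, and put $\mu=1-x_i(\alpha^*)$. The flow out of the other actions is at most $\mu W$. The flow out of $\alpha^*$ equals the flow into it, which comes from those actions. Hence the total flow is at most $2\mu W$. Finally,
$$\chi_i(\pi_x)=\frac1n\Big(1-\sum_\alpha x_i(\alpha)^2\Big)\ge\frac\mu n.\qquad∎$$

The identity in Lemma 5 is the usual fixed-point argument. We use the inequality to charge a player's rounding errors to the moves in which that player can speak.

## 3. Existence of Bounded-Regret Protocols

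We now show that once a coarse table of each player is public, play can continue forever at bounded cost. Throughout Sections 3 and 4, let $Q=2^k$ be the least power of two with $Q\ge4DM$. Then $k=O(n\log m)$.

Suppose that the $k_i$-digit table of each player $i$ is public, and put $\delta_i=2^{-k_i}$. Let $\hat\rho_c$ be $\rho_c$ computed from these tables. Define the public function $v:E\to\mathbb R^D$ by
$$v_c(e)=\hat\rho_c(e)+\delta_ih_c(e)-4n\delta_i\chi_i(e),\qquad c\in C_i.\tag{3}$$
The first two terms bound the true regret from above. The last is a credit for sending a digit.

**Algorithm 1** (run once all $k$-digit tables are public)

1. Set $k_i=k$ for all $i$. Let $d$ be any nonnegative measure on $E$ of mass $D$.
2. Repeat forever:
   - (a) Compute $v$ by (3), and choose $\pi\in\Delta(E)$ with $v(\pi)\le0$.
   - (b) Choose a nonnegative measure $d'$ of mass $D+1$, supported on at most $D+1$ moves, with $v(d')=v(d+\pi)$.
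   - (c) Execute a move $e$ with $d'(e)\ge1$, and set $d=d'-\mathbf 1_e$.
   - (d) If $\chi_i(e)=1$, player $i$ uses the order of this move to send digit $k_i+1$ of the next entry of its table. Once it has done so for all $M$ entries, increase $k_i$ by one.

**Proposition 6** *Algorithm 1 is well defined, and its entire run costs at most $8mD+2$.*

**Proof** Let $w\in\mathbb R_+^D$, and let each $x_i$ be stationary for the weights of player $i$. Lemma 5, applied to the public tables, gives $\langle w,v(\pi_x)\rangle\le0$. By the minimax theorem, some $\pi$ satisfies $v(\pi)\le0$, so step (a) is possible. Step (b) is possible by Carathéodory's theorem in $\mathbb R^D$, and step (c) by the pigeonhole principle.

Fix $c\in C_i$. Since $|\hat\rho_c-\rho_c|\le\delta_ih_c$, every move satisfies
$$-4n\delta_i\chi_i(e)\le v_c(e)-\rho_c(e)\le4\delta_i.\tag{4}$$
In particular $|v_c(e)|\le3$. The function $v_c$ changes only when $k_i$ increases. By (4), it then changes by at most $6n\delta_i$ on each move, where $\delta_i$ is the old value. The successive values of $\delta_i$ sum to at most $2/Q$.

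Write $v^s$ and $e_s$ for the function and the move used in iteration $s$, and $d_s$ for the measure left after it. Steps (a)–(c) give
$$v_c^s(e_s)\le v_c^s(d_{s-1})-v_c^s(d_s).$$
Each $d_s$ has mass $D$. Summing over any consecutive iterations $s_0,\dots,s_1$, we obtain
$$
\begin{aligned}
\sum_sv_c^s(e_s)&\le v_c^{s_0}(d_{s_0-1})-v_c^{s_1}(d_{s_1})+\sum_{s_0\le s<s_1}(v_c^{s+1}-v_c^s)(d_s)\\
&\le6D+\frac{12nD}{Q}\le7D.
\end{aligned}
$$

For each value of $\delta_i$, at most $M$ executed moves have $\chi_i=1$. The credits $4n\delta_i\chi_i(e_s)$ therefore total at most $8nM/Q\le1$ over the whole run. By (4),
$$\sum_s\rho_c(e_s)\le7D+1\le8D.$$
Now apply (1), allowing one extra round at each end of the interval. ∎

**Complexity** Step (a) is a linear program in at most $M^2$ variables. The initial tables can be published by $Mk$ rounds of direct speech. This already bounds the regret by $Mk+8mD+2$, which is $O(m^3)$ for two players. For many players, however, $M$ is exponential in $n$.

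## 4. Publishing the Tables at Polynomial Cost

In this section the players publish their $k$-digit tables at polynomial cost, although the tables have exponential size. Put
$$B=Mk,\qquad\zeta=2^{-2B},\qquad\delta=Q^{-5},\qquad K=2D+2.$$
Call a player *open* once it has published its $2B$-digit table, and *closed* until then. Let $U$ be the set of closed players, assumed nonempty. Let $J=\bigcup_{i\in U}C_i$ and $\chi_U=\sum_{i\in U}\chi_i$. For $c\notin J$, let $\hat\rho_c$ be computed from the $2B$-digit table, so that $\rho_c\le\hat\rho_c+2\zeta$ on moves.

Let $\sigma\in\Delta(E)$ be public, and let $\gamma<1$ be a power of $1/2$. In a *report on $\sigma$ with accuracy $\gamma$*, each closed player announces its ratios $\rho_c(\sigma)/h_c(\sigma)$, rounded up to multiples of $\gamma$. A ratio $0/0$ is read as zero. This takes $O(m^2\log(1/\gamma))$ rounds of direct speech and produces public numbers $\tilde\rho_c$ with
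$$\rho_c(\sigma)\le\tilde\rho_c\le\rho_c(\sigma)+\gamma h_c(\sigma),\qquad|\tilde\rho_c|\le h_c(\sigma)\qquad(c\in J).\tag{5}$$

We use Rado's centerpoint theorem [30]. It states that the convex hull of a nonempty finite set $S\subset\mathbb R^p$ contains a point $w$ such that every closed half-space containing $w$ contains at least $|S|/(p+1)$ points of $S$.

**Lemma 7** *With $O(D^2m^2k^2)$ rounds of direct speech, the players can find a public $\bar\sigma\in\Delta(E)$ such that $\hat\rho_c(\bar\sigma)\le0$ for $c\notin J$, and*
$$\rho_c(\bar\sigma)+\delta h_c(\bar\sigma)\le16n\delta\chi_U(\bar\sigma)+5D\zeta\qquad(c\in J).$$

**Proof** All vectors in this proof are indexed by $J$. Let $G$ be the set of vectors in $[\zeta,1]^J$ whose coordinates have the form $\zeta(1+\delta)^l$ with $l$ a nonnegative integer. Then
$$\ln|G|\le D\ln(1+4B/\delta)=O(Dk).$$
The players delete points of $G$ by repeating the following step until none remain.

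Take a centerpoint $w$ of the remaining points. For $i\in U$, let $x_i$ be stationary for the weights $(w_c)_{c\in C_i}$. Fixing these strategies leaves a game among the open players, with rewards given by their public tables. Complete $x$ by a Nash equilibrium of that game. Then $\sigma=\pi_x$ is public, and $\hat\rho_c(\sigma)\le0$ for $c\notin J$.

Obtain a report on $\sigma$ with accuracy $\delta$. Write $h=h(\sigma)$, $y=\tilde\rho+\delta h$ and $\lambda=16n\delta\chi_U(\sigma)$. Delete every remaining $g$ with
$$\langle g,\ y+2\delta h-\lambda\mathbf 1\rangle\le0.\tag{6}$$

By (5) and Lemma 5,
$$\langle w,y+2\delta h\rangle\le\langle w,\rho(\sigma)+4\delta h\rangle\le\lambda\langle w,\mathbf 1\rangle.$$
Thus $w$ satisfies (6), and each step deletes at least a fraction $1/(D+1)$ of the remaining points. There are $O(D^2k)$ steps, each taking $O(m^2k)$ rounds.

Now let $w\in[\zeta,1]^J$ be arbitrary. Choose $g\in G$ with $g\le w\le(1+\delta)g$, and consider the step that deleted $g$. Since $|y_c|\le2h_c$,
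$$\langle w,y\rangle\le\langle g,y+2\delta h\rangle\le\lambda\langle g,\mathbf 1\rangle\le\lambda\langle w,\mathbf 1\rangle.$$
By the minimax theorem, some convex combination $u$ of the public vectors $y-\lambda\mathbf 1$, taken over the steps, satisfies $\langle w,u\rangle\le0$ for all $w\in[\zeta,1]^J$.

Each coordinate of $u$ has absolute value at most $5$. Taking $w_c=1$ and all other weights equal to $\zeta$ gives $u_c\le5D\zeta$. Let $\bar\sigma$ be the same convex combination of the distributions $\sigma$. The claim follows because $y\ge\rho(\sigma)+\delta h$ at every step. ∎

The support of $\bar\sigma$ may be too large for (2) to be useful. The next lemma spends the slack $\delta h_c$ to shrink it.

**Lemma 8** *With $O(Dm^2k^2)$ further rounds of direct speech, the players can find a public $\pi\in\Delta(E)$, supported on at most $K$ moves, such that for every constraint $c$,*
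$$\rho_c(\pi)\le13D\max\{\delta\chi_U(\pi),\zeta\}.$$

**Proof** The players maintain at most $K$ disjoint subsets of $E$, called cells. They also maintain a mixture of the distributions obtained by conditioning $\bar\sigma$ on these cells. Initially the only cell is $E$. They repeat the following $\ell=\lceil\log_2|E|\rceil$ times, where $\ell\le2k\le Q$.

Split each cell as evenly as possible into two, and discard parts of $\bar\sigma$-probability zero. The current distribution is a mixture of the conditional distributions on the new cells. Obtain a report with accuracy $\delta/Q$ on each of these, and attach to it the public vector
$$\big((\tilde\rho_c,h_c)_{c\in J},\ (\hat\rho_c)_{c\notin J},\ \chi_U\big).$$
This vector has at most $2D+1$ coordinates. By Carathéodory's theorem, the cells can be reweighted so that at most $K$ remain and the mean vector is unchanged.

Each repetition preserves $\chi_U$, the values $h_c$ for $c\in J$, and the values $\hat\rho_c$ for $c\notin J$. For $c\in J$, the new value of $\rho_c$ is at most the mean of $\tilde\rho_c$. By (5), this exceeds the old value by at most $(\delta/Q)h_c(\bar\sigma)$.

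After $\ell$ repetitions every cell is a single move. Let $\pi$ be the final mixture. Lemma 7 gives $\rho_c(\pi)\le16n\delta\chi_U(\pi)+5D\zeta$ for $c\in J$, and $\rho_c(\pi)\le2\zeta$ otherwise. Since $16n\le8D$, the bound follows. At most $2K\ell$ reports were made, each taking $O(m^2k)$ rounds. ∎

**Proposition 9** *There is a protocol that makes all $k$-digit tables public in finitely many rounds, at cost $O(nD^2m^2k^2)$.*

**Proof** Initially all players are closed. In each stage, the players compute $\pi$ by Lemmas 7 and 8. Write $\chi=\chi_U(\pi)$ and $\epsilon=13D\max\{\delta\chi,\zeta\}$. Note that $D,M\le Q/16$ and $n,k\le Q$.

Case 1. $\delta\chi\ge\zeta$: Some closed player $i$ has $\chi_i(\pi)\ge\chi/n$. The players execute the first
$$L=\lceil n(2BM+2K)/\chi\rceil$$
moves of the schedule of $\pi$. By Lemma 3, at least $2BM$ of these have $\chi_i=1$. Player $i$ uses them to publish its $2B$-digit table, and becomes open. Moreover,
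$$L\epsilon\le13D\delta\big(n(2BM+2K)+1\big)\le Q\cdot\delta\cdot Q^4=1.$$
By (2), these moves cost $O(mD)$.

Case 2. $\delta\chi<\zeta$: The players execute the first $L=n2^B$ moves of the schedule in default order, in $n$ blocks of $2^B$ moves. In block $i$, player $i$ departs from its scheduled action in the first round of exactly one move. The position of that move encodes the $B$ bits of its $k$-digit table. All tables are then public, and the protocol stops. Here
$$L\epsilon=13Dn2^{-B}\le1,$$
because $2^B=Q^M\ge Q^4$. The $n$ departures add at most $2n$ to the bound (2), so these moves also cost $O(mD)$.

The protocol also stops if all players become open. There are thus at most $n$ stages, each of cost $O(D^2m^2k^2)$. ∎

## 5. Convergence at the Optimal Rate

We now combine the two protocols. To pass from regret to distance we use Hoffman's error bound [21]. It states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of the defining inequalities, with a constant that depends only on those inequalities.

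**Theorem 10** *For all $n$ and all action sets of size at most $m$, there are uncoupled learning algorithms and a number $C=O(n^5m^6\log^2m)$ such that the following hold in every game with rewards in $[0,1]$.*

1. *Each algorithm is no-$\Phi$-regret for every set $\Phi$ of transformations.*
2. *In self-play, which is deterministic, $R_i^\phi(I)\le C$ for every player $i$, every transformation $\phi$, and every interval $I$.*
3. *There is a constant $H$, depending on the game, such that in self-play the set $Z$ of $\vec\Phi$-equilibria satisfies*
$$d(z_I,Z)\le\frac{HC}{|I|}$$
*for every $\vec\Phi$ and every interval $I$. In particular, $d(z_t,Z)=O(1/t)$.*

**Proof** Run the protocol of Proposition 9 and then Algorithm 1. By Proposition 6, the total cost is at most
$$C=O(nD^2m^2k^2)+8mD+2=O(n^5m^6\log^2m).$$
Lemma 2, with $g\equiv C$, gives the first two claims.

Applying the second claim to the transformations that change a single action gives $\rho_c(z_I)\le C/|I|$ for every $c$. The correlated equilibria form a nonempty polyhedron contained in $Z$. Hoffman's bound for this polyhedron gives the third claim. ∎

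No sequence of actions converges faster in general, however it is produced.

**Proposition 11** *Consider matching pennies with rewards in $\{0,1\}$, and suppose each $\Phi_i$ contains the constant transformations. For every play and every odd $t$, some player has regret at least $1/2$ on $[1,t]$, and $d(z_t,Z)\ge1/t$.*

**Proof** Each player uses one of its actions at least $(t+1)/2$ times. Each player's best constant action would therefore earn at least $(t+1)/2$. The rewards actually earned sum to $t$, so the two regrets sum to at least one.

Every element of $Z$ is a coarse correlated equilibrium. Its marginals are therefore optimal strategies [12, Proposition 6], which here are uniform. Each marginal of $z_t$ is at distance at least $1/t$ from the uniform distribution. ∎

## 6. The Price of Nash Equilibrium

The no-$\Phi$-regret property alone forces nothing tighter than correlated equilibrium [12, Section 6]. Particular algorithms with that property can nevertheless reach Nash equilibrium, and we show that doing so slows convergence by a factor of order $\log\log t$. We identify a profile of mixed strategies with its product distribution, and write $\mathrm{NE}$ for the set of Nash equilibria.

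**Theorem 12**

1. *For all action sets there are uncoupled algorithms, each no-$\Phi$-regret for every $\Phi$, with the following property. In every game $\Gamma$, there is a Nash equilibrium $x^*$ such that self-play satisfies*
$$\|z_t-x^*\|_1\le\frac{C'\ln\ln t+C_\Gamma}{t}\qquad(t\ge3).$$
*Here $C'$ depends only on the action sets, and $C_\Gamma$ depends on the game.*
2. *For any uncoupled algorithms for $3\times4\times2$ games, even with shared randomness, there is a game in which, almost surely,*
$$\limsup_{t\to\infty}\frac{t\,d(z_t,\operatorname{conv}\mathrm{NE})}{\ln\ln t}\ge\frac12.$$

The first part follows from Lemmas 2 and 13, and the second from Lemma 14. A profile of mixed strategies is *$\epsilon$-Nash* if no player can gain more than $\epsilon$ by deviating.

**Lemma 13** *There is a protocol that satisfies the bound in Theorem 12(1). Its regrets on $[1,t]$ are $O(\log\log(t+16))$, with a constant depending only on the action sets.*

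**Proof** Let $s$ and $H$ be as in Lemma 15 of Appendix A. The protocol uses only $s$, which depends only on the action sets. Put $S=nMs$, $T_j=2^{2^j}$ and $\epsilon_j=T_j^{-s}$. The players first publish their $s$-digit tables by direct speech. They then play epochs $j=0,1,\dots$, and the $s2^j$-digit tables are public when epoch $j$ begins.

Let $N_j$ be the compact set of $\epsilon_j$-Nash profiles for these tables. It contains $\mathrm{NE}$, and its elements are $2\epsilon_j$-Nash in the true game. Choose any $x^0\in N_0$. For $j\ge1$, let $x^j$ be a point of $N_j$ closest to $x^{j-1}$.

Epoch $j$ follows the schedule of $x^j$, viewed as a distribution on $A$, for $S$ blocks of $T_j$ rounds. Each player owns $Ms$ blocks. The owner of a block departs from the schedule in exactly one of its rounds, and the position of that round conveys $2^j$ bits. Each player thus publishes $s2^j$ further digits of every reward, as required.

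The counts in the first $L$ rounds of epoch $j$ are within $2M+2S\le4S$ of $Lx^j$. Every regret on those rounds is therefore at most $2\epsilon_jST_j+4S\le6S$. At most $2+\log_2\log_2t$ epochs begin by time $t\ge2$, which proves the regret bound.

Since $\mathrm{NE}\subseteq N_{j+1}$, Lemma 15 gives
$$\|x^{j+1}-x^j\|_1\le d(x^j,\mathrm{NE})\le2HT_j^{-2}.$$
Hence $x^j$ converges to some $x^*\in\mathrm{NE}$, and $\|x^j-x^*\|_1\le4HT_j^{-2}$. Summing over the initial speech and the epochs,
$$t\|z_t-x^*\|_1\le2S+4S(2+\log_2\log_2t)+\sum_j\frac{4SH}{T_j}.$$
The last sum is at most $4SH$. ∎

For the lower bound we need a game in which one player determines the equilibrium but cannot speak without leaving it. Player 1 chooses $a\in\{-1,0,1\}$, player 2 chooses $(p,q)\in\{0,1\}^2$, and player 3 chooses $b\in\{0,1\}$. For $\theta\in(0,1)$, the game $\Gamma_\theta$ has rewards
$$r_1=a(p-\theta)-|a|q,\qquad r_2=-ap+q(1-2b),\qquad r_3=b(q-|a|).$$
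The map $r\mapsto(r+2)/4$ places these in $[0,1]$. Only $r_1$ depends on $\theta$, so uncoupled algorithms for players 2 and 3 do not depend on $\theta$.

**Lemma 14** *Fix the algorithms of players 2 and 3. For almost every $\theta$, the inequality in Theorem 12(2) holds almost surely in $\Gamma_\theta$, whatever player 1 does.*

**Proof** We first show that every Nash equilibrium has $\mathbb E|a|=0$ and $\mathbb Ep=\theta$. If $\mathbb Eq>\mathbb E|a|$, then $b=1$ and hence $q=0$, a contradiction. If $\mathbb Eq<\mathbb E|a|$, then $b=0$ and hence $q=1$, again a contradiction. Thus $\mathbb Eq=\mathbb E|a|$.

Suppose $a=1$ has positive probability. Then $\mathbb Ep-\theta\ge\mathbb Eq>0$, so $a=-1$ is never played. Hence $\mathbb Ea>0$, and player 2 chooses $p=0$, contradicting $\mathbb Ep>\theta$. Symmetrically, $a=-1$ cannot have positive probability. Therefore $a=0$ and $q=0$, and the optimality of $a=0$ forces $\mathbb Ep=\theta$.

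Both equalities extend to $\operatorname{conv}\mathrm{NE}$. Call a round with $a\ne0$ a *signal*, and put $e_t=t\,d(z_t,\operatorname{conv}\mathrm{NE})$. Then
$$\#\{\text{signals up to time }t\}\le e_t,\qquad\Big|\sum_{\tau\le t}p_\tau-\theta t\Big|\le e_t.\tag{7}$$

Fix all the randomness $\omega$ used by players 2 and 3, including any shared randomness. The play is now determined by the times and signs of the signals. For a finite list $\sigma$ of signals at times $t_1<\dots<t_j$, let $P_\sigma$ be the infinite play with exactly these signals. Put $\Pi(\sigma)=\prod_{l\le j}(2t_l)$, and let $f(\sigma)$ be the average of $p$ over the first $\Pi(\sigma)^4$ rounds of $P_\sigma$.

Call $\theta$ *exceptional* if either of the following holds:

- $\theta$ is the limiting average of $p$ in some $P_\sigma$;
- $|\theta-f(\sigma)|\le\Pi(\sigma)^{-2}$ for infinitely many $\sigma$.

There are countably many lists, and
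$$\sum_\sigma\Pi(\sigma)^{-2}\le\sum_{j\ge0}\Big(\sum_{t\ge1}\frac2{(2t)^2}\Big)^j=\sum_{j\ge0}\Big(\frac{\pi^2}{12}\Big)^j<\infty.$$
By the Borel–Cantelli lemma, the exceptional values have Lebesgue measure zero. Being exceptional is jointly measurable in $(\omega,\theta)$ and does not involve the algorithm of player 1. By Fubini's theorem, almost every $\theta$ is almost surely not exceptional.

Let $\theta$ be nonexceptional, and consider any play. If $e_t>\sqrt t$ infinitely often, we are done. Otherwise (7) shows that the average of $p$ tends to $\theta$, so there are infinitely many signals. Let $\sigma_j$ list the first $j$ of them, and put $\Pi_j=\Pi(\sigma_j)\ge2^j$.

If $j$ is large and $t_{j+1}>\Pi_j^4$, then the play agrees with $P_{\sigma_j}$ through round $\Pi_j^4$. In that case (7) gives $|\theta-f(\sigma_j)|\le\Pi_j^{-2}$, which can happen for only finitely many $j$. Hence, for all large $j$,
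$$\Pi_{j+1}=2t_{j+1}\Pi_j\le2\Pi_j^5\le\Pi_j^6.$$
It follows that $\ln\ln t_j\le j\ln6+O(1)$. By (7) we have $e_{t_j}\ge j$, and $1/\ln6>1/2$. ∎

## 7. Related Work

We compare Theorems 10 and 12 with earlier results and identify the sources of our techniques.

### 7.1 On the Speed of No-Regret Learning

Foster and Vohra [9] and Hart and Mas-Colell [18] established convergence to correlated equilibrium, and [12] extends their results to general $\vec\Phi$. Against an adversary, the optimal average swap regret decays as $t^{-1/2}$ [5, 22].

Daskalakis, Deckelbaum and Kim [7] obtained faster rates in self-play for zero-sum games. In general games, Daskalakis, Fishelson and Golowich [8] obtained polylogarithmic external regret. Anagnostides et al. [2] obtained swap regret logarithmic in $t$. Tsuchiya reduced this to $O(nm^2\sqrt{\log m\log t})$, as reported in [14].

Bounded external regret was achieved in 2026 by Liu, Farina and Ozdaglar [27] and by Abbadi, Laraki and Mertikopoulos [1], who ask whether swap regret can also be bounded. The external regret bound was improved to $O(\sqrt n\log m)$ in [15, 31]. Hait et al. [16] bound $\Phi$-regret in a restricted class of games.

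These fast dynamics receive exact expected rewards and bound the regret of their mixed strategies. Theorem 10 uses only observed pure actions, and it bounds realized regret for all transformations on all intervals. In other respects the earlier dynamics ask for less. They need not know their reward function in advance or see the opponents' actions, and they do not encode messages in play. They are also computationally efficient, and their explicit bounds are much smaller in $n$ and $m$.

### 7.2 On Communication through Play

Conitzer and Sandholm [6] and Hart and Mansour [17] treat uncoupled learning as a communication problem. Building on Papadimitriou and Roughgarden [29] (see also [23]), Hart and Mansour reach a correlated equilibrium with communication polynomial in $n$, $m$ and the bit length of the rewards. This is the closest precedent for Theorem 10.

Playing such an equilibrium on a schedule gives a regret bound that grows with the bit length. For real rewards, repeating the procedure at increasing precision gives a bound that grows polylogarithmically with $t$. Theorem 10 removes the dependence on both. The reward lost by communicating through actions is also studied by Gossner, Hernández and Neyman [11].

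Kakade and Foster [24] obtain convergence to the convex hull of the Nash equilibria through calibration. Other uncoupled procedures approach Nash equilibria by search [10, 19]. The new content of Theorem 12 is the rate and the matching lower bound.

Several of our tools are borrowed. The identity in Lemma 5 appears in Hart and Schmeidler [20] and in [12]. Myerson's dual reduction [28] suggested the division of the players into those who can speak freely and those with strict incentives. Steps (b) and (c) of Algorithm 1 follow the proof of the Steinitz lemma by Grinberg and Sevastyanov [13].

Basu and Oertel [4] study cutting planes through centerpoints, as used in Lemma 7. Lemma 8 adapts the recombination method of Litterer and Lyons [26]. Encoding information in the time of an event is classical [3]. Kleinberg and Leighton [25] found a $\log\log t$ law for posted prices, which also rests on repeatedly squaring the precision.

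## 8. Summary

We determined the best rate attainable in the convergence theorem of Greenwald, Jafari and Marks. Uncoupled no-$\Phi$-regret algorithms can keep every realized regret below a polynomial in $n$ and $m$, on every interval of time. Their play approaches the $\vec\Phi$-equilibria at the optimal rate $1/t$. A second family of algorithms approaches a single Nash equilibrium at rate $(\log\log t)/t$, and three-player games show that this is also optimal.

Both constructions are conventions that the players share, and we do not claim that they are computationally efficient. We have not determined the best polynomial in Theorem 10. We also do not know whether realized regret can stay bounded when players observe only their own reward vectors.

## Appendix A. Proof of Lemma 15

The following is a standard inequality of Łojasiewicz type. We include a proof because we need an exponent that does not depend on the rewards.

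**Lemma 15** *There is an integer $s\ge2$, depending only on the action sets, with the following property. For every game there is an $H$ such that, for all $0<\epsilon\le1$, every $\epsilon$-Nash profile is within $H\epsilon^{2/s}$ of $\mathrm{NE}$.*

**Proof** For rewards $r$, let $F(r,\epsilon)$ be the largest distance from an $\epsilon$-Nash profile to $\mathrm{NE}$. By the Tarski–Seidenberg theorem, the graph of $F$ is described by sign conditions on finitely many polynomials in $(r,\epsilon,y)$. Let $\nu\ge1$ bound the sum of their degrees.

Fix $r$. By compactness, $F(r,\epsilon)\to0$ as $\epsilon\to0$. Let $P(\epsilon,y)$ be the product of those polynomials that do not vanish identically for this $r$. Then $P$ vanishes on the graph of $F(r,\cdot)$. Otherwise all the signs would be constant near some point of that graph, and the graph would contain an open set.

Divide $P$ by the largest power of $\epsilon$ that divides it. Now $P(0,\cdot)$ is a nonzero polynomial of degree at most $\nu$, so $|P(0,y)|\ge\kappa y^\nu$ for some $\kappa>0$ and all small $y\ge0$. For $y=F(r,\epsilon)$ and small $\epsilon>0$,
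$$\kappa y^\nu\le|P(0,y)-P(\epsilon,y)|=O(\epsilon).$$
Since $F\le2$, it follows that $F(r,\epsilon)\le H\epsilon^{1/\nu}$ on $(0,1]$ for some $H$. Take $s=2\nu$. ∎
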